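\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\db}{\mathbf{db}}
\newcommand{\block}{\mathbf{b}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\cqa}[1]{\mathsf{CERTAINTY}(#1)}
\newcommand{\vars}[1]{\mathsf{vars}(#1)}
\newcommand{\key}[1]{\mathsf{key}(#1)}
\newcommand{\sep}[1]{\mathsf{sep}(#1)}
\newcommand{\OUT}{\mathsf{OUT}}
\newcommand{\introparagraph}[1]{\medskip\noindent\textbf{#1}\ }

\title{One Block at a Time: A Short Proof of Linear-Time\\ Consistent Query Answering on Pair-Pruning Join Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
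\maketitle

\begin{abstract}
A database that violates its primary keys can have exponentially many repairs, and consistent query answering asks whether a query holds in all of them. Fan, Koutris, Ouyang and Wijsen showed that this takes linear time in the size of the database for every fixed acyclic self-join-free Boolean conjunctive query that has a pair-pruning join tree (PPJT). This paper gives a short, self-contained proof of their theorem. We keep their pruning algorithm and show, by comparing repairs that differ in a single fact, that no pruning step changes the answer. The proof uses no result on attack graphs and no induction over subqueries. It needs only a rooted join tree in which no atom attacks its parent. This condition covers strictly more queries than PPJTs do, and it characterizes the rooted join trees on which the algorithm is correct.
\end{abstract}

\section{Introduction}
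\label{sec:intro}

A database is \emph{inconsistent} with respect to its primary keys when some relation holds several tuples with the same key value. Such tuples form a \emph{block}, and keeping one tuple per block yields a \emph{repair}. \emph{Consistent query answering} (CQA)~\cite{ABC99} accepts only the answers on which all repairs agree. For a Boolean query $q$, this is the problem $\cqa{q}$ of deciding whether $q$ is true in every repair.

On a consistent database, a fixed acyclic Boolean conjunctive query can be evaluated in linear time by Yannakakis's algorithm~\cite{Yan81}. Fan, Koutris, Ouyang and Wijsen~\cite{LinCQA} obtained the same bound for $\cqa{q}$ when $q$ is also self-join-free and has a \emph{pair-pruning join tree} (PPJT). Their algorithm, on which the system \textsf{LinCQA} is built, climbs the tree and discards blocks that fail three local tests.

The algorithm is simple, but its correctness proof is less so. That proof computes, for each subtree, the key values for which the corresponding subquery is true in every repair. It rests on a lemma of Koutris and Wijsen~\cite[Lemma~4.4]{KW17}, by which one block of an unattacked atom can serve all repairs at once. On top of this lemma, it characterizes the good key values recursively, assembling a falsifying repair from several pieces, and then matches the characterization with the rules of the algorithm~\cite[Appendix~B.3]{LinCQA}.

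\introparagraph{Contributions.}
We show that all three steps can be dropped.

\smallskip
\noindent\emph{A short proof.}
We keep the whole query fixed and let the database shrink, one block at a time. If deleting a block changes the answer, then a single repair of the remaining database shows that the block passes all three tests (Lemma~\ref{lem:block}). Hence the algorithm never deletes such a block. Conversely, if a block survives at the root, a walk down the tree satisfies the query in any repair. This is the entire correctness argument (Section~\ref{sec:rules}).

\smallskip
\noindent\emph{The exact hypothesis.}
The argument uses only that no atom attacks its parent in the full query. Some queries without a PPJT have such a tree (Example~\ref{ex:strict}), and on every other rooted join tree the algorithm makes errors (Proposition~\ref{prop:exact}). The bounds of~\cite{LinCQA} for acyclic self-join-free queries with free variables carry over to the larger class (Section~\ref{sec:nonboolean}).

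\section{Related Work}
\label{sec:related}

CQA goes back to Arenas, Bertossi and Chomicki~\cite{ABC99}. Fuxman and Miller~\cite{FM07} found a broad class of queries with first-order rewritings under primary keys. Attack graphs, due to Wijsen~\cite{Wij12}, led to the classification of all self-join-free conjunctive queries by Koutris and Wijsen~\cite{KW17}. Figueira, Padmanabha, Segoufin and Sirangelo~\cite{FPSS23} gave one fixpoint algorithm for the tractable cases. These general results do not provide a linear time bound. The linear-time theorem, the notion of a PPJT and the algorithm analyzed here are all from~\cite{LinCQA}, which contains the only earlier proof that we know of.

Deleting blocks without changing the answer is an established technique, and we do not claim the idea behind Lemma~\ref{lem:block} as new. It underlies Wijsen's purified databases~\cite{Wij13} and the garbage sets of Koutris and Wijsen~\cite{KW19}, who also use functional dependencies implied by the query to saturate it. Propagating agreement between two valuations along key dependencies is likewise standard; see, e.g.,~\cite[Lemma~4.1]{FPSS23}. Closest to our lemma is recent work of Hannula on combined complexity~\cite[Section~4.2]{Han26}. To saturate queries with unary keys, he justifies deleting a block by extending one falsifying repair with two different facts, just as we do. His Example~1 also evaluates path queries by bottom-up block deletion. What we add is that this one-block argument, stated for arbitrary keys, proves the PPJT theorem on its own and identifies the exact scope of the algorithm.

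\section{Background}
\label{sec:background}

We mostly follow the notation of~\cite{LinCQA}.

\introparagraph{Database instances, blocks, and repairs.}
Each relation name has a fixed set of primary-key positions, which we underline. An \emph{instance} $\db$ is a finite set of facts, and its size $N$ is the number of facts. A \emph{block} consists of all facts of $\db$ with a given relation name and a given key value; blocks are nonempty. A \emph{repair} is a subset of $\db$ with exactly one fact from each block.

\introparagraph{Conjunctive queries.}
A \emph{Boolean conjunctive query} (BCQ) $q$ is a nonempty finite set of atoms, which may contain constants and repeated variables. It is \emph{self-join-free} if its atoms have distinct relation names. All queries in this paper are self-join-free, and we ignore relations that do not occur in the query. We can thus speak of the $F$-facts and $F$-blocks of an atom $F$. We write $\vars{F}$ for the variables of $F$, and $\key{F}$ for those in key positions.

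An \emph{embedding} of $q$ in $\db$ is a valuation $\theta$ of the variables of $q$ with $\theta(q)\subseteq\db$. An $F$-fact $f$ \emph{matches} $F$ if $f=\theta(F)$ for some valuation $\theta$; in that case $f$ assigns a unique value to each variable of $F$. An $F$-fact and a $G$-fact \emph{join} if they match their atoms and agree on $\vars{F}\cap\vars{G}$.

\introparagraph{Consistent query answering.}
We call $\db$ a \emph{``yes''-instance} of $\cqa{q}$ if $q$ has an embedding in every repair of $\db$, and a \emph{``no''-instance} otherwise. The query is fixed. As in~\cite{LinCQA}, hash table operations have unit cost, so grouping and semijoins take linear time. If constants are integers of $O(\log N)$ bits, radix sort achieves this deterministically.

\introparagraph{Acyclic queries and join trees.}
A \emph{join tree} of $q$ is a tree on the atoms of $q$ in which the atoms containing any given variable form a connected subtree. A query with a join tree is \emph{acyclic}. In a rooted join tree, $q_F$ denotes the subquery formed by $F$ and its descendants. If $F$ has parent $P$, we put $\sep{F}=\vars{F}\cap\vars{P}$. For the root, $\sep{F}=\emptyset$.

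\introparagraph{Attacks.}
For $F\in q$, let $F^{+,q}$ be the smallest set $X$ of variables such that
\begin{equation}\label{eq:closure}
\key{F}\subseteq X,\qquad\text{and}\qquad
\key{G}\subseteq X \ \Longrightarrow\ \vars{G}\subseteq X\quad\text{for all } G\in q\setminus\{F\}.
\end{equation}
This set can only grow when atoms are added to $q$. An atom $F$ \emph{attacks} another atom $G$ in $q$ if, along the path from $F$ to $G$ in the join tree, any two consecutive atoms have a common variable outside $F^{+,q}$. In particular, $F$ attacks its parent if and only if $\sep{F}\not\subseteq F^{+,q}$.

\section{A Linear-Time Algorithm}
\label{sec:algorithm}

We begin with an example that shows why a block can be discarded. Consider
\[
q^{\mathsf{ex}}=\{\,R(\underline{x},y),\ S(\underline{x,y},z),\ T(\underline{x,z},y)\,\},
\]
and suppose that some $T$-block contains $T(\underline{a,c},b)$ and $T(\underline{a,c},b')$ with $b\neq b'$. Choose one fact from every other block. At most one chosen $R$-fact has key $a$, so one of the two $T$-facts joins with no chosen $R$-fact. Choosing that $T$-fact creates no embedding. Thus every repair that falsifies $q^{\mathsf{ex}}$ without this block extends to one that falsifies it with the block. The reason is that $y\in T^{+,q^{\mathsf{ex}}}$: the other atoms already determine $y$ from the key of $T$.

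Section~\ref{sec:ppjt} states the theorem, Section~\ref{sec:rules} proves it, and Section~\ref{sec:nonboolean} treats free variables.

\subsection{Pair-pruning Join Trees}
\label{sec:ppjt}

\begin{definition}
A rooted join tree of a self-join-free BCQ $q$ is
\begin{itemize}
\item a \emph{PPJT}~\cite{LinCQA} if every atom $F$ is unattacked in $q_F$;
\item a \emph{weak PPJT} if $\sep{F}\subseteq F^{+,q}$ for every atom $F$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:weak}
Every PPJT is a weak PPJT.
\end{proposition}

\begin{proof}
For the root there is nothing to check. Any other atom $F$ does not attack its parent $P$ in $q_P$, so $\sep{F}\subseteq F^{+,q_P}\subseteq F^{+,q}$.
\end{proof}

\introparagraph{Main Result.}
For queries with a PPJT, the following is Theorem~4.5 of~\cite{LinCQA}.

\begin{theorem}\label{thm:main}
Let $q$ be a fixed acyclic self-join-free BCQ that has a PPJT or, more generally, a weak PPJT. Then $\cqa{q}$ can be decided in time $O(N)$ on instances of size $N$.
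\end{theorem}

The weaker hypothesis admits additional queries.

\begin{example}\label{ex:strict}
For $q=q^{\mathsf{ex}}$, the path $R-S-T$ rooted at $R$ is a weak PPJT, since $\sep{S}=\{x,y\}=\key{S}$ and $\sep{T}=\{x,y,z\}=T^{+,q}$.

However, $q$ has no PPJT. The variable $y$ occurs in all atoms and $R^{+,q}=\{x\}$, so $R$ attacks $S$ and $T$, and $R$ would have to be the root. Since $z$ occurs exactly in $S$ and $T$, these atoms are adjacent, and they form the subtree below $R$. In the subquery $\{S,T\}$, the atom $S$ attacks $T$ through $z$ and $T$ attacks $S$ through $y$. So neither can be the root of that subtree.\qed
\end{example}

\introparagraph{Disconnected queries.}
Connectivity is not assumed anywhere. If each connected component of $q$ has a PPJT, pick one of the roots and make the other roots its children. Atoms on a new edge share no variables, so the result is a weak PPJT of $q$.

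\subsection{The Pruning Rules}
\label{sec:rules}

Fix a rooted join tree of $q$. An $F$-block $\block$ \emph{passes} in an instance if it satisfies three rules:
\begin{description}
\item[Rule 1.] Every fact of $\block$ matches $F$.
\item[Rule 2.] All facts of $\block$ agree on $\sep{F}$.
\item[Rule 3.] For every child $C$ of $F$, every fact of $\block$ joins with some $C$-fact of the instance.
\end{description}

\begin{algorithm}[ht]
\DontPrintSemicolon
\ForEach{atom $F$, visiting children before their parent}{
  \ForEach{$F$-block $\block$}{
    \lIf{$\block$ does not pass in the current instance}{delete $\block$}
  }
}
\Return ``yes'' if a fact of the root atom remains, and ``no'' otherwise\;
\caption{\textsc{Prune}}
\label{alg:prune}
\end{algorithm}

Algorithm~\ref{alg:prune} is the \textsf{LinCQA} rewriting in procedural form. The Datalog Rules~1--3 of~\cite{LinCQA} collect the keys of the blocks that do not pass, and their Rule~4 projects the remaining $F$-facts on $\sep{F}$. The proof below therefore also establishes the correctness of that rewriting.

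\introparagraph{Runtime Analysis.}
For each atom $F$, we group the $F$-facts by key. One scan checks Rules~1 and~2, and one semijoin per child checks Rule~3. Since $q$ is fixed, the total time is $O(N)$.

\introparagraph{Correctness.}
We need one lemma, which does not involve the tree.

\begin{lemma}\label{lem:block}
Let $q$ be a self-join-free BCQ, let $F\in q$, and let $\block$ be an $F$-block of $\db$. Suppose that $\db$ is a ``yes''-instance and $\db\setminus\block$ is a ``no''-instance. Then there are embeddings $\theta_f$ of $q$ in $\db$, one for each $f\in\block$, that satisfy $\theta_f(F)=f$ and all agree on $F^{+,q}$.
\end{lemma}

\begin{proof}
Let $\rep$ be a repair of $\db\setminus\block$ in which $q$ has no embedding. For each $f\in\block$, the set $\rep\cup\{f\}$ is a repair of $\db$, so $q$ has an embedding $\theta_f$ in it. This embedding must use $f$. As $q$ is self-join-free, $\theta_f(F)=f$ and $\theta_f(G)\in\rep$ for all $G\neq F$.

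Let $f,g\in\block$, and let $X$ be the set of variables on which $\theta_f$ and $\theta_g$ agree. Since $f$ and $g$ have the same key value, $\key{F}\subseteq X$. If $G\neq F$ and $\key{G}\subseteq X$, then $\theta_f(G)$ and $\theta_g(G)$ are facts of $\rep$ from the same block. They are therefore equal, and $\vars{G}\subseteq X$. So $X$ satisfies~\eqref{eq:closure}, which gives $F^{+,q}\subseteq X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:weak}, $q$ has a weak PPJT. Run \textsc{Prune} with this tree on $\db$, and let $\db^*$ be the final instance. We have already bounded the running time.

\smallskip
\noindent\emph{Completeness.}
Suppose that deleting an $F$-block $\block$ turns the current instance from a ``yes''-instance into a ``no''-instance. Take the embeddings $\theta_f$ that Lemma~\ref{lem:block} gives for the current instance. Then Rule~1 holds because $f=\theta_f(F)$, Rule~2 holds because $\sep{F}\subseteq F^{+,q}$, and Rule~3 holds because $f$ joins with $\theta_f(C)$. So $\block$ passes, and \textsc{Prune} does not delete it. Hence, if $\db$ is a ``yes''-instance, so is $\db^*$. In particular $\db^*$ contains a fact of the root atom, and \textsc{Prune} returns ``yes''.

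\smallskip
\noindent\emph{Soundness.}
Suppose that \textsc{Prune} returns ``yes'', and let $\rep$ be any repair of $\db$. Only whole blocks were deleted, so $\rep$ contains one fact from each block of $\db^*$. Every such block passes in $\db^*$, because the children of an atom are pruned before the atom itself.

Working down the tree, we choose an $F$-fact $f_F\in\rep\cap\db^*$ for each atom $F$. At the root, take the fact of $\rep$ in any remaining block. If $f_F$ has been chosen and $C$ is a child of $F$, then by Rule~3, $f_F$ joins with some $C$-fact $g\in\db^*$. Let $f_C$ be the fact of $\rep$ in the block of $g$. By Rules~1 and~2 for that block, $f_F$ joins with $f_C$ as well.

The chosen facts match their atoms and join along every edge. Since the atoms containing a given variable form a connected subtree, their chosen facts all give it the same value. These values define an embedding of $q$ in $\rep$.
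\end{proof}

The hypothesis on the tree was used once, to verify Rule~2. For this algorithm it cannot be weakened, as we show in Appendix~\ref{app:exact}.

\begin{proposition}\label{prop:exact}
If a rooted join tree of a self-join-free BCQ is not a weak PPJT, then \textsc{Prune} with this tree returns ``no'' on some ``yes''-instance.
\end{proposition}

\subsection{Extension to Non-Boolean Queries}
\label{sec:nonboolean}

Let $q(\vec u)$ be a conjunctive query with free variables $\vec u$, and let $q_{[\vec u\to\vec a]}$ be the BCQ obtained by substituting the constants $\vec a$ for $\vec u$. The query is \emph{full} if all its variables are free. Write $\OUT_p$ for the set of answers to $q$ on $\db$ (the \emph{possible answers}), and $\OUT_c$ for the set of tuples that are answers on every repair (the \emph{consistent answers}). We say that $q$ has a PPJT, or a weak PPJT, if $q_{[\vec u\to\vec a]}$ does. This does not depend on $\vec a$, since the definitions refer only to the variables of each atom.

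Theorem~4.10 of~\cite{LinCQA} now follows, for the larger class, by the reduction given there. We use Yannakakis's bounds~\cite{Yan81}: the answer set $\OUT$ of a fixed acyclic conjunctive query can be computed in time $O(N\cdot(1+|\OUT|))$, and in time $O(N+|\OUT|)$ if the query is full. The term $1$ only accounts for an empty output.

\begin{theorem}\label{thm:free}
Let $q$ be a fixed acyclic self-join-free conjunctive query that has a PPJT or a weak PPJT. Then $\OUT_c$ can be computed in time $O(N\cdot(1+|\OUT_p|))$, and in time $O(N+|\OUT_c|)$ if $q$ is full.
\end{theorem}

\begin{proof}
By definition, $\vec a\in\OUT_c$ if and only if $\db$ is a ``yes''-instance of $\cqa{q_{[\vec u\to\vec a]}}$. Repairs are subsets of $\db$, so $\OUT_c\subseteq\OUT_p$. For the first bound, compute $\OUT_p$ and run \textsc{Prune} on $\db$ once for each of its tuples, always with the same tree.

If $q$ is full, then $q_{[\vec u\to\vec a]}$ is a set of facts. A fact belongs to every repair exactly when it forms a block by itself. So $\OUT_c$ is the answer set of $q$ on the union of the singleton blocks, and the second bound follows.
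\end{proof}

\section{Conclusion}

We have shown that the linear-time theorem for self-join-free queries with a PPJT follows from one lemma on deleting a block and one walk down the join tree. The same proof covers all rooted join trees in which no atom attacks its parent, and these are exactly the trees on which the pruning algorithm is correct. This limits that algorithm only. We do not settle the question raised in~\cite{LinCQA} of whether linear time is possible for every acyclic self-join-free query with an acyclic attack graph.

\appendix

\section{Proof of Proposition~\ref{prop:exact}}
\label{app:exact}

This appendix is not needed for Theorems~\ref{thm:main} and~\ref{thm:free}. It uses the classical two-tuple construction from the theory of functional dependencies.

\begin{proof}
Choose an atom $F$ and a variable $x\in\sep{F}\setminus F^{+,q}$. Let $\theta$ and $\mu$ be valuations that agree exactly on $F^{+,q}$, and put $\db=\theta(q)\cup\mu(q)$.

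Let $G\neq F$. If $\key{G}\subseteq F^{+,q}$, then $\theta(G)=\mu(G)$ by~\eqref{eq:closure}. Otherwise $\theta(G)$ and $\mu(G)$ lie in different blocks. Hence all $G$-blocks are singletons. The facts $\theta(F)$ and $\mu(F)$ have the same key value and differ on $x$. So $\db$ has two repairs, one containing $\theta(q)$ and the other containing $\mu(q)$, and it is a ``yes''-instance.

The only $F$-block violates Rule~2 and is deleted. By Rule~3, \textsc{Prune} then deletes every block of every ancestor of $F$, including the root, and returns ``no''.
\end{proof}

\end{document}
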